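# An Exact Convergence Criterion for Flocks of Linear Vehicles with Non-Convex Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear vehicles can be driven by the gradient of a non-convex potential in flocks of every size. All that is known about the potential is that its Hessian has eigenvalues in $(-\ell,L)$ on the region that the flock visits. For non-passive vehicles, all bounded motions come to rest if and only if every vehicle type satisfies one $H_\infty$ inequality with a common scalar parameter. If the inequality fails, there is a collision-free periodic orbit generated by a single attraction–repulsion function of the distance and a strongly convex field. This converse holds in three or more dimensions, and in the plane for isotropic vehicles. Its proof uses a hierarchical arrangement of vehicles in which central forces reproduce general pair forces with arbitrarily little loss in the Hessian bounds. Examples show that the earlier LMI test can be conservative by an unbounded factor and that linearization can overestimate the threshold.

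**Index Terms:** cooperative control, flocking, absolute stability, converse theorems.

## I. Introduction

Flocking controllers move each vehicle against the gradient of a potential that repels at short range and attracts at long range. For damped point masses, mechanical energy proves convergence whatever the shape of the potential [2]. A real vehicle follows its commands through a tracking loop, and the lag of that loop can feed energy into the flock. The subject of this paper is the exact stiffness of the potential that given vehicles can tolerate.

The answer is simplest for the Hessian bound $\|\nabla^2f\|<L$. Let $M(s)$ be the transfer matrix from the commanded force to the velocity of one vehicle. Under the assumptions of Section III, all flocks come to rest if and only if

$$\left\|\frac{M(s)-aI}{a+s/L}\right\|_\infty\le 1\quad\text{for some }a>0. \tag{1}$$

Thus the vehicle must be close enough to an ideal gradient follower of some gain $a$.

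### A. Related Work and Contributions

Flocking with tracking loops is analyzed in [3], [4] with hand-made storage functions. Datar, Hespe and Werner [1] pose the problem for general linear vehicles and give a sufficient LMI whose size does not depend on the flock. Their simulations suggest that it is conservative. Their Problem 2 is our starting point.

Our sufficiency proof combines a Popov term with a sector condition on time derivatives. This idea is due to Yakubovich [5] and is standard for scalar nonlinearities with many equilibria [6]. The main contribution here is the converse.

The closest converse theorem is that of Kharitenko and Scherer [7]. They show that the discrete-time Zames–Falb test becomes exact if the plant is replicated and arbitrary convex potentials on the product space are allowed. Without replication it is not exact [8]. As in [7] and [9], we build cycles from harmonics in orthogonal subspaces. For linear networks, a related size-independent criterion and its sharpness are studied in [10]. These results do not treat non-convex potentials or forces that depend only on pairwise distances. Two elementary devices are borrowed from other fields: ridge decompositions of polynomials [11] and a choice of basis from quantum state discrimination [12].

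The contributions are as follows.

1. Theorem 7 gives a necessary and sufficient condition for all flocks of given vehicle types to come to rest. Corollary 8 reduces mixed fleets to pairs of types.
2. Lemmata 5 and 6 realize the worst case with one distance-based pair potential. Pairwise structure therefore does not raise the threshold.
3. Theorem 1 gives size-independent invariance and rate estimates. Lemma 3 shows that the LMI of [1] implies (1).
4. Section VI computes thresholds in closed form.

## II. Notation

We write $|\cdot|$ for the Euclidean norm, $x\cdot y$ for the inner product, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_\infty$ for the $H_\infty$ norm. The imaginary unit is $\mathrm j$, and $\operatorname{He}X=(X+X^*)/2$. The first two coordinate vectors are $e_1,e_2$, and $\mathbf 1$ is the vector of ones. A signal without a vehicle index is the stack of the signals of all vehicles.

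Smooth means $C^\infty$, and $\oint$ is the time integral over one period. A smooth $T$-periodic curve is *simple* if it is injective on $[0,T)$ and its derivative never vanishes.

## III. Problem Setup

Consider $N$ vehicles in $\mathbb R^d$, drawn from a finite list of types. Vehicle $i$, of type $k=k(i)$, has position $y_i$ and obeys

$$\dot\xi_i=A_k\xi_i+B_ku_i,\qquad \dot y_i=-C_k\xi_i-D_ku_i. \tag{2}$$

The loop is closed by $u=\nabla f(y)$ with $f\in C^2(\mathbb R^{Nd})$. Let $M_k(s)=C_k(sI-A_k)^{-1}B_k+D_k$.

**Assumption 1.** Every $A_k$ is Hurwitz and $\operatorname{He}M_k(0)\succ0$.

The next two assumptions are used only for necessity.

**Assumption 2.** For some $k$ and $\omega$, the matrix $\operatorname{He}M_k(\mathrm j\omega)$ has a negative eigenvalue.

**Assumption 3.** Either $d\ge3$, or $d=2$ and every $M_k$ is a scalar transfer function times $I$.

**Remark 1.** The vehicles of [1] are

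$$\dot q=p,\qquad \dot p=-k_dp-k_pu,\qquad \dot x=Ax+B_qq+B_pp,\qquad y=Cx,$$

with $k_p,k_d>0$, $A$ Hurwitz and $-CA^{-1}B_q=I$. They have the form (2) with $\xi=(x+A^{-1}B_qq,\,p)$ and

$$M(s)=C(sI-A)^{-1}(B_q+sB_p)\frac{k_p}{s+k_d}.$$

Assumption 1 holds. If $CB_p=0$, then $M=O(s^{-2})$ and $\int_{\mathbb R}\operatorname{He}M(\mathrm j\omega)\,d\omega=0$, so Assumption 2 holds as well.

Fix $\ell,L>0$.

**Definition 1.** A solution is *admissible* if $y(t)$, $t\ge0$, stays in a compact set on which $-\ell I\prec\nabla^2f\prec LI$. It *comes to rest* if $\xi$, $\dot y$ and $\nabla f(y)$ tend to zero.

**Definition 2.** A *flocking potential* is a smooth function

$$f(y)=\sum_{i<i'}\varphi(|y_i-y_{i'}|)+\sum_i\psi(y_i).$$

Here $\psi$ is strongly convex with Lipschitz gradient. For some $0<r_0<r_1$, the derivative $\varphi'$ is negative on $(0,r_0)$, positive on $(r_0,r_1)$ and zero beyond $r_1$.

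**Remark 2.** It is natural to bound the Hessian only where the flock moves. For fixed $\varphi$, the Hessian grows linearly with $N$ when vehicles pile up. Bounds independent of $N$ hold on the non-convex set of configurations with a prescribed minimum separation.

**Problem 1.** Find a condition on the types under which every admissible solution comes to rest, for every $N$ and $f$.

**Problem 2.** Decide whether this condition is necessary, even when $f$ is restricted to flocking potentials.

## IV. Analysis: Sufficiency (Problem 1)

Put $\rho=(L+\ell)/2$, $c=(L-\ell)/2$ and

$$\sigma(v,w)=\rho^2|v|^2-|w-cv|^2 .$$

For real vectors, $\sigma(v,w)=(w+\ell v)\cdot(Lv-w)$. Since $\dot u=\nabla^2f(y)\dot y$, the Hessian bounds give $\sigma(\dot y,\dot u)\ge0$.

For $\vartheta>0$ define the signals

$$r=\vartheta u+(L+\ell)\dot u,\qquad r'=\vartheta u+(L-\ell)\dot u+2\ell L\dot y .$$

Expanding the squares gives

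$$|r'|^2-|r|^2=4\ell L\big(\sigma(\dot y,\dot u)+\vartheta\,u\cdot\dot y\big)-4\ell\vartheta\,u\cdot\dot u. \tag{3}$$

For one vehicle, the transfer matrix from $r$ to $r'$ is

$$\Gamma_k(s)=\frac{(\vartheta+(L-\ell)s)I-2\ell L\,M_k(s)}{\vartheta+(L+\ell)s}.$$

The criterion is:

$$\text{there is }\vartheta>0\text{ such that }\|\Gamma_k\|_\infty\le1\text{ for all }k. \tag{4}$$

For one type and $\ell=L$, this is (1) with $\vartheta=2L^2a$.

A *mode* is a triple $(k,\omega,\hat u)$ with $\omega\ge0$ and $\hat u\in\mathbb C^d$. Its velocity, power and sector value are

$$\hat v=-M_k(\mathrm j\omega)\hat u,\qquad P=\operatorname{Re}\hat u^*\hat v,\qquad S=\sigma(\hat v,\mathrm j\omega\hat u).$$

The expansion behind (3) also gives

$$4\ell L(S+\vartheta P)=|\vartheta+\mathrm j(L+\ell)\omega|^2\big(|\Gamma_k(\mathrm j\omega)\hat u|^2-|\hat u|^2\big). \tag{5}$$

Hence (4) says that $S+\vartheta P\le0$ for all modes.

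**Theorem 1.** *Let Assumption 1 hold, and let $\vartheta>0$ satisfy $\|\Gamma_k\|_\infty<1$ for all $k$. Write $\chi_i=(\xi_i,u_i)$. There are $X_k\succ0$, $\varepsilon>0$ and $C\ge1$, independent of $N$ and $f$, with the following properties.*

1. *Whenever $-\ell I\preceq\nabla^2f(y(t))\preceq LI$, the function*
$$E=f(y)-\frac{|\nabla f(y)|^2}{2L}+\sum_i\chi_i^TX_{k(i)}\chi_i$$
*satisfies $\dot E\le-\varepsilon|\chi|^2$.*
2. *Suppose $f\ge0$ and these Hessian bounds hold on $\{f<f_0\}$. Put $V=f(y)+|\xi|^2$. If $CV(0)<f_0$, then $V(t)\le CV(0)$ for all $t\ge0$, and the solution comes to rest.*
3. *If in addition $|\nabla f|^2\ge2\mu f$ on $\{f<f_0\}$ for some $\mu>0$, then $V(t)\le CV(0)e^{-\alpha t}$. The rate $\alpha>0$ is independent of $N$ and depends on $f$ only through $\mu$.*

*Proof.* See Appendix B. ∎

**Corollary 2.** *Under Assumption 1 and (4), every admissible solution comes to rest.*

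*Proof.* See Appendix B. ∎

**Lemma 3.** *For the vehicles of Remark 1, feasibility of the LMI in [1, Theorem 11] with $M_{10}=M_{20}=\operatorname{diag}(L^2,-1)$ implies (1).*

*Proof.* See Appendix B. ∎

## V. Analysis: Necessity (Problem 2)

### A. A Periodic Motion of Fifteen Vehicles

If (4) fails, modes that gain energy can be balanced against a mode that loses energy, while their sum respects the sector condition.

**Lemma 4.** *Let Assumptions 1 and 2 hold and let (4) fail. Then there are three modes $(k_g,\omega_g,\hat u_g)$ with*

$$P_g\ne0,\qquad \sum_gP_g=0,\qquad \sum_gS_g>0,$$

*whose frequencies are distinct positive odd multiples of some $\omega_0>0$.*

*Proof.* See Appendix B. ∎

Each mode will be carried by five vehicles. To derive the required forces from pair potentials, every relative position must trace a simple curve, and every pair must do zero net work. A large, slow loop added to the oscillation makes this possible.

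**Lemma 5.** *Let Assumptions 1–3 hold and let (4) fail. For $n=15$ vehicles of suitable types, there are a smooth periodic solution $(\xi,u,y)$ of (2) and smooth functions $\Phi_{ab}:\mathbb R^d\to\mathbb R$ such that $F(y)=\sum_{a<b}\Phi_{ab}(y_a-y_b)$ satisfies $u(t)=\nabla F(y(t))$, and:*

1. *$-\ell I\prec\nabla^2F(y(t))\prec LI$ for all $t$;*
2. *$\sum_ay_a=0$, each $y_a$ is simple, and $\oint y_a\cdot\dot y_b\ne0$ for $a\ne b$.*

*Proof.* See Appendix B. ∎

### B. From Pair Forces to Central Forces

The forces in Lemma 5 need not act along the lines between vehicles. Distant vehicles in direction $e$ can imitate a potential $\gamma(e\cdot z)$, and sums of such potentials approximate $\Phi_{ab}(z)$. The difficulty is that the summands may have very large Hessians. These must cancel in operator norm, including on displacements that move the copies of a vehicle differently. We achieve this by spreading the interactions over $m$ levels of a Cantor-like configuration. The errors of different levels act on orthogonal subspaces, so their sum has norm $O(1/m)$.

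**Lemma 6.** *Let $F=\sum_{a<b}\Phi_{ab}(y_a-y_b)$ with smooth $\Phi_{ab}$, and let $y_1,\dots,y_n$ be smooth periodic curves with properties 1) and 2) of Lemma 5. Then there are $N$, labels $a(i)\in\{1,\dots,n\}$, points $p_i\in\mathbb R^d$ and a flocking potential $f$ such that the curves $Y_i(t)=p_i+y_{a(i)}(t)$ never collide and*

$$\nabla_if(Y(t))=\nabla_{a(i)}F(y(t)),\qquad -\ell I\prec\nabla^2f(Y(t))\prec LI .$$

*Proof.* See Appendix B. ∎

### C. The Exact Criterion

**Theorem 7.** *Under Assumptions 1–3, the following statements are equivalent.*

1. *Condition (4) holds.*
2. *For every $N$, every assignment of types and every $f\in C^2(\mathbb R^{Nd})$, every admissible solution comes to rest.*
3. *No flock with a flocking potential has an admissible, collision-free periodic solution with non-constant positions.*

*Proof.* Corollary 2 shows that 1) implies 2), and 2) clearly implies 3). Suppose 1) fails, and apply Lemmata 5 and 6. Give vehicle $i$ the type, internal state and input of $a(i)$, and the position $Y_i$. This solves (2), since (2) is invariant under translations. The input equals $\nabla f(Y)$, and the orbit is a compact set on which the strict Hessian bounds hold. Hence 3) fails. ∎

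**Corollary 8.** *Let Assumptions 1 and 3 hold, and let every type satisfy Assumption 2. Then statement 2) of Theorem 7 holds if and only if it holds for all flocks with at most two types.*

*Proof.* By (5), the values of $\vartheta$ that work for a given type form an interval. Finitely many intervals have a common point if and only if any two of them do. ∎

**Remark 3.** Necessity refers to Hessian bounds on the region visited. Bounds on all of $\mathbb R^{Nd}$, or two-point Lipschitz bounds as in [1], carry more information. For those smaller classes we claim only sufficiency. The constructed flocks are large, and their periodic orbits are not claimed to be attracting.

## VI. Examples

Let $d\ge2$, $\ell=L$ and $M=(k_0/\Delta)I$. Here $k_0>0$, and $\Delta$ is a monic Hurwitz polynomial of degree two or three. Then $\operatorname{Re}\Delta(\mathrm j\sqrt x)$ is a positive multiple of $x_0-x$ for some $x_0>0$. With $h(x)=x|\Delta(\mathrm j\sqrt x)|^2$, the inequality $S+\vartheta P\le0$ becomes

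$$h(x)\ge L^2k_0^2-\vartheta k_0\operatorname{Re}\Delta(\mathrm j\sqrt x)\qquad(x\ge0).$$

This asks for a line below $h$ through $(x_0,L^2k_0^2)$. Its slope is automatically positive because $h(0)=0$. If $h^{**}$ is the convex envelope of $h$ on $[0,\infty)$, then (4) holds exactly when

$$L\le L_*=\sqrt{h^{**}(x_0)}\,/k_0 .$$

In comparison, the linearization $s\Delta(s)+\lambda k_0$ is Hurwitz for $0<\lambda<L_{\rm lin}=\sqrt{h(x_0)}/k_0$.

### A. First-Order Tracking Loop

Take $\dot y=b(q-y)$ in Remark 1. Then $\Delta=(s+k_d)(s+b)$, $k_0=k_pb$ and $x_0=k_db$. The function $h=x(x+k_d^2)(x+b^2)$ is convex, so

$$L_*=k_d(k_d+b)/k_p .$$

The LMI of [1] implies inequality (6) in Appendix B. Here $\hat u=-(\mathrm j\omega+k_d)\hat p/k_p$ and $\hat q-\hat y=\hat p/(\mathrm j\omega+b)$. As $\omega\to0$, (6) gives $1-2ak_d/k_p+a^2L^2/b^2\le0$, which forces $L\le k_db/k_p$. That LMI therefore loses a factor of at least $1+k_d/b$, which is unbounded.

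### B. Underdamped Tracking Loop

Let $k_0=1$ and $\Delta=(s+1)(s^2+s/5+1)$. Then $x_0=5/6$ and $L_{\rm lin}=11/36>0.305$. Since $h(1)=2/25$, we have $L_*^2\le\frac56h(1)=1/15$, so $L_*<0.259$. For $L=0.3$, every nondegenerate minimum that obeys the Hessian bound is locally exponentially stable. Nevertheless some flock has an admissible periodic orbit.

### C. A Mixed Fleet

In Section VI-A, the only feasible parameter at $L=L_*$ is $\vartheta=h'(x_0)/k_0=2(k_d+b)L_*$. The types $(k_p,k_d,b)=(2,1,1)$ and $(3,1,2)$ both have $L_*=1$, with $\vartheta=4$ and $\vartheta=6$ respectively. For $L=1$, all admissible solutions come to rest when only one type is used, but some mixed flock oscillates forever.

## VII. Conclusions

One $H_\infty$ inequality per vehicle type, coupled through a single scalar, decides whether all flocks with given Hessian bounds along their motion come to rest. Arbitrary potentials and distance-based attraction–repulsion potentials have the same threshold. Necessity for flocking potentials remains open on the line and for anisotropic vehicles in the plane.

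## Appendix

### A. Supporting Lemmata

For $v\ne0$, the symmetric matrix

$$\Xi(w,v)=\frac{wv^T+vw^T}{|v|^2}-\frac{(w\cdot v)\,vv^T}{|v|^4}$$

maps $v$ to $w$ and has norm at most $3|w|/|v|$. Let $\Omega$ be the set of $(v,w)\in\mathbb R^{nd}\times\mathbb R^{nd}$ with $\sum_av_a=\sum_aw_a=0$ and $\sigma(v,w)>0$.

**Lemma 9.** *There is a smooth map $\mathsf H$ from $\Omega$ to the symmetric $nd\times nd$ matrices such that $\mathsf H(v,w)$ has symmetric $d\times d$ blocks and zero block row sums, and*

$$\mathsf H(v,w)v=w,\qquad -\ell I\prec\mathsf H(v,w)\prec LI,\qquad \mathsf H(-v,-w)=\mathsf H(v,w).$$

*Proof.* Fix $(v,w)\in\Omega$. For $e\in\mathbb R^d$, let $v^e=(e\cdot v_a)_a\in\mathbf 1^\perp\subset\mathbb R^n$, and define $w^e$ likewise. The quadratic form $e\mapsto\sigma(v^e,w^e)$ has trace $\sigma(v,w)>0$. There is an orthonormal basis on which it takes the constant value $\sigma(v,w)/d$: pick one such unit vector by continuity, and repeat in its orthogonal complement (compare [12]).

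For each basis vector $e$ we have $|w^e-cv^e|<\rho|v^e|$. On $\mathbf 1^\perp$, a multiple of a reflection or of the identity, of norm less than $\rho$, therefore maps $v^e$ to $w^e-cv^e$. Add $cI$ to it, and extend the result by zero on $\mathbf 1$. This gives a symmetric matrix $H^e$ with $H^ev^e=w^e$ and spectrum in $(-\ell,L)$. The matrix $\sum_eH^e\otimes ee^T$ meets all the pointwise requirements.

For nearby $(v,w)$, keep the basis and replace $H^e$ by $H^e+\Xi(w^e-H^ev^e,v^e)$. This is a smooth local solution. The requirements are convex, so a partition of unity gives a global solution. Finally, average its values at $(v,w)$ and $(-v,-w)$. ∎

**Lemma 10.** *Let $z$ be a simple periodic curve in $\mathbb R^d$. Let $G$ be smooth with the same period and $\oint G\cdot\dot z=0$.*

1. *There is a smooth $\Phi$ with $\nabla\Phi(z(t))=G(t)$ and $\sup\|\nabla^2\Phi\|\le C_z\|G\|_{C^2}$. The constant $C_z$ and a compact set containing the support of $\Phi$ depend only on $z$.*
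2. *If $K$ is smooth, periodic and symmetric with $K\dot z=\dot G$, there is a smooth $\Phi$ with $\nabla\Phi(z(t))=G(t)$ and $\nabla^2\Phi(z(t))=K(t)$.*

*Proof.* Each point of a thin tube around $z$ is uniquely $z(t)+\nu$ with $\nu\perp\dot z(t)$, and $(t,\nu)$ depends smoothly on the point. Define

$$\Phi=\int_0^tG\cdot\dot z+G(t)\cdot\nu+\tfrac12\nu^TK(t)\nu,$$

with $K=0$ in case 1). This is single-valued. Multiply it by a fixed cutoff that equals one near $z$.

The tangential and normal derivatives give $\nabla\Phi(z)=G$, and the bound in 1) follows from the formula. In case 2), differentiating $\nabla\Phi(z)=G$ gives $\nabla^2\Phi(z)\dot z=K\dot z$. The quadratic forms of $\nabla^2\Phi(z)$ and $K$ also agree on $\dot z^\perp$, so these symmetric matrices are equal. ∎

### B. Proofs

***Proof of Theorem 1.*** The system from $r_i$ to $r_i'$ has state $\chi_i$, a Hurwitz state matrix and $H_\infty$ norm less than one. The strict bounded real lemma gives, after scaling, $X_k\succ0$ and $\varepsilon>0$ with

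$$\frac d{dt}\chi_i^TX_k\chi_i\le\frac{|r_i|^2-|r_i'|^2}{4\ell L\vartheta}-\varepsilon|\chi_i|^2 .$$

Sum over $i$, and use (3) and $\frac d{dt}f(y)=u\cdot\dot y$. This gives $\dot E\le-\sigma(\dot y,\dot u)/\vartheta-\varepsilon|\chi|^2$, which proves 1).

Let $f(y)<f_0$. The estimate

$$f(y-t\nabla f(y))\le f(y)-(t-Lt^2/2)|\nabla f(y)|^2$$

holds while the segment stays in $\{f<f_0\}$, and hence for all $t\in[0,1/L]$. Since $f\ge0$, it follows that $|\nabla f|^2\le2Lf$ on that set. There, $E$ is at least a positive multiple of $|\chi|^2$, and $f\le E+|\chi|^2/(2L)$. Hence $c_1V\le E\le c_2V$ with positive constants independent of $N$ and $f$.

Put $C=c_2/c_1$. By 1), $V(t)\le CV(0)<f_0$ as long as $f(y)<f_0$, so the solution never leaves this set. It exists for all time because $\xi$ and $\dot y$ are bounded. Moreover $\chi$ is square integrable, and $|\dot\chi|$ is at most a constant times $|\chi|$. Thus $\chi\to0$, which proves 2).

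In case 3), $\dot E\le-\varepsilon\min(1,2\mu)V\le-\varepsilon\min(1,2\mu)E/c_2$. ∎

***Proof of Corollary 2.*** By compactness, the Hessian bounds along the solution hold with $\ell-\delta$ and $L-\delta$ for a small $\delta>0$. This replacement preserves $c$ and lowers $\rho$. It therefore makes $S+\vartheta P$ negative for all modes with $\hat v\ne0$. If $\hat v=0$ and $\hat u\ne0$, then $\omega>0$ and $S+\vartheta P=-\omega^2|\hat u|^2<0$.

The new $\Gamma_k$ also has norm less than one at $s=\infty$. By (5), $\|\Gamma_k\|_\infty<1$, so Theorem 1, item 1) applies. Since $E$ is bounded below along the solution, $\chi\to0$ as in the preceding proof. ∎

***Proof of Lemma 3.*** The LMI provides $\mu>0$, $\lambda_1,\lambda_2\ge0$ and a quadratic form $V_0$ in the state of one vehicle such that

$$\dot V_0+2\mu\,p\cdot d_1+\lambda_1(L^2|q|^2-|d_1|^2)+\lambda_2(L^2|q-y|^2-|d_2|^2)\le0$$

for all states and all $d_1,d_2$, where $u=d_1-d_2$. Rest states with $q\ne0$ force $\lambda_1=0$. Taking $d_1=d_2$ large then forces $\lambda_2>0$.

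Put $a=\lambda_2/\mu$ and $d_2=p/a$, and average over a sinusoidal motion of frequency $\omega>0$. The complex amplitudes satisfy

$$|\hat p+a\hat u|^2+a^2L^2|\hat q-\hat y|^2\le a^2|\hat u|^2. \tag{6}$$

Since $\hat v=\hat p-\mathrm j\omega(\hat q-\hat y)$, the Cauchy–Schwarz inequality gives $|\hat v+a\hat u|\le|a+\mathrm j\omega/L|\,|\hat u|$. This is (1). ∎

***Proof of Lemma 4.*** For each type, $P$ is real analytic in $(\omega,\hat u)$ and not identically zero. Modes with $P\ne0$ are therefore dense. By (5) and homogeneity, $\vartheta>0$ satisfies (4) exactly when

$$\vartheta_-:=\sup\{S:P=-1\}\ \le\ \vartheta\ \le\ \inf\{-S:P=1\}=:\vartheta_+ .$$

Modes with $\omega=0$ give $\vartheta_->0$, and Assumption 2 gives $\vartheta_+<\infty$. Failure of (4) thus means $\vartheta_->\vartheta_+$. So there are two modes with powers $-1$ and $1$ whose sector values have a positive sum.

Replace the second mode by two copies with amplitude $\hat u/\sqrt2$. Move the three frequencies slightly to distinct positive odd multiples of a small $\omega_0$. Then rescale the first mode to restore $\sum_gP_g=0$. The strict inequalities persist. ∎

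***Proof of Lemma 5.*** Take the modes of Lemma 4. If $d=2$, then $P$ and $S$ depend on $\hat u$ only through $|\hat u|$, so we take every $\hat u_g$ parallel to $e_1$.

Index the vehicles by $a=(g,h)$ with $g\in\{1,2,3\}$ and $h\in\{0,\dots,4\}$. All vehicles in group $g$ have type $k_g$. Write $z_{ab}=y_a-y_b$. We specify periodic solutions of (2) by their inputs and positions. The period $T$ tends to infinity through multiples of $T_0=2\pi/\omega_0$.

*Step 1: An oscillation and a slow loop.* The oscillation is

$$(u_a^\circ,y_a^\circ)=\operatorname{Re}\Big[\big(\hat u_g,\ \hat v_g/(\mathrm j\omega_g)\big)e^{\mathrm j(\omega_gt+2\pi h/5)}\Big].$$

It changes sign under $t\mapsto t+T_0/2$.

Choose a smooth, odd, nondecreasing $\beta$ with $\beta(x)=x$ on $[0,1/2]$ and $\beta=1$ on $[2,\infty)$. For a constant $\Lambda>0$ independent of $T$, put

$$\beta_T(t)=\Lambda\sqrt T\,\beta(t/\sqrt T)\quad(|t|\le T/4),\qquad \beta_T(t+T/2)=-\beta_T(t).$$

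The transfer matrix $R_g(s)=(M_{k_g}(s)M_{k_g}(0)^{-1}-I)/s$ is proper and stable. Writing $R_g[\cdot]$ for its periodic response, we obtain the solution

$$u_g^1=-M_{k_g}(0)^{-1}\dot\beta_Te_1,\qquad y_g^1=\beta_Te_1+R_g[\dot\beta_Te_1].$$

The last term is $O(1)$, and its derivative is $O(T^{-1/2})$.

For large $T$, the matrix $M_{k_g}(2\pi\mathrm j/T)$ has a uniformly bounded inverse. Hence $y_g^2=\sqrt T\cos(2\pi t/T)e_2$ is produced by a sinusoidal input $u_g^2=O(T^{-1/2})$.

Let $\kappa_a+\mathrm j\kappa_a'=e^{\mathrm j(4\pi h/5+o_g)}$. Choose the offsets $o_g$ so that the fifteen numbers $\kappa_a$ are distinct and nonzero, and likewise the $\kappa_a'$. Set

$$(u_a,y_a)=\lambda_g(u_a^\circ,y_a^\circ)+\kappa_a(u_g^1,y_g^1)+\kappa_a'(u_g^2,y_g^2).$$

As functions of $h$, the three terms are orthogonal to each other and to the constants. Thus $\sum_au_a=\sum_ay_a=0$, and quadratic sums contain no cross terms. The two slow solutions have bounded velocity, input derivative $O(T^{-1/2})$ and work $\oint u\cdot\dot y=O(\sqrt T)$. Therefore

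$$\sigma(\dot y,\dot u)\ge\tfrac52\sum_g\lambda_g^2S_g-O(T^{-1/2}),$$

$$\mathcal W:=\frac1T\oint u\cdot\dot y=\tfrac52\sum_g\lambda_g^2P_g+O(T^{-1/2}),$$

and the remainder in $\mathcal W$ does not depend on $\lambda$. Choose $\lambda_g=1+O(T^{-1/2})$ so that $\mathcal W=0$.

*Step 2: Simple curves in the plane.* Let $d=2$. Each curve $y_a$ or $z_{ab}$ has the form

$$z(t)=\big(\kappa\beta_T(t)+\eta(t),\ \kappa'\sqrt T\cos(2\pi t/T)\big),\qquad\kappa,\kappa'\ne0 .$$

For large $T$ we have $|\dot\eta|\le C_1$ and $|\eta|\le C_2$. Neither constant depends on $T$, and $C_1$ does not depend on $\Lambda$. Fix $\Lambda$ so that $|\kappa|\Lambda>C_1$ for all these curves.

The second coordinate has zero derivative only at $0$ and $T/2$, where the derivative of the first coordinate is nonzero. It takes equal values only at times $\pm t$. For $0<t<T/2$ and $t_0=\min(t,T/2-t)$,

$$|\kappa|\,|\beta_T(t)-\beta_T(-t)|\ge2|\kappa|\Lambda\min(t_0,\sqrt T/2)>2\min(C_1t_0,C_2)\ge|\eta(t)-\eta(-t)|$$

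when $T$ is large. So $z$ is simple. This property is preserved by $C^1$-small perturbations. If $d\ge3$, take $\Lambda=1$ and skip this step.

*Step 3: General position.* Add $\alpha_a\cos(2\pi t/T)+\alpha_a'\sin(2\pi t/T)$ to $y_a$, and add the corresponding sinusoid to $u_a$. The vectors $\alpha_a$, and likewise the $\alpha_a'$, are required to sum to zero in each group. Denote them collectively by $\alpha$.

Then $\mathcal W$ is a polynomial in $(\lambda,\alpha)$. At the point chosen in Step 1, $\partial\mathcal W/\partial\lambda_g=5\lambda_gP_g\ne0$ for every $g$. Near that point, $\{\mathcal W=0\}$ is a hypersurface on which any one $\lambda_g$ can be eliminated.

Given $a\ne b$, eliminate $\lambda_g$ for a group that contains neither vehicle. The curves $y_a,y_b$ do not involve this $\lambda_g$, and $\alpha_a,\alpha_a',\alpha_b,\alpha_b'$ vary freely. Fix the other two amplitudes. The integral $\oint y_a\cdot\dot y_b$ is a polynomial in $\alpha$ with quadratic part $\pi(\alpha_a\cdot\alpha_b'-\alpha_a'\cdot\alpha_b)$. It is therefore nonzero almost everywhere.

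Let $d\ge3$, and let $z$ be $y_a$ or $z_{ab}$. The equation $z(t)=z(t')$, with $t\ne t'$ modulo $T$, defines a submanifold of codimension $d>2$ in the variables $(\alpha,t,t')$. Its projection to $\alpha$ is a null set. The same holds for the equation $\dot z(t)=0$.

Null sets do not depend on the chart. Hence, for each large $T$, an arbitrarily small perturbation gives property 2), makes every $z_{ab}$ simple and keeps $\mathcal W=0$. We take it so small that the following consequences of Step 1 persist as $T\to\infty$:

- (a) $(\dot y,\dot u)$ and $(\dot y^\circ,\dot u^\circ)$ stay in a fixed compact subset of $\Omega$.
- (b) $\frac1T\oint|(\dot y,\dot u)-(\dot y^\circ,\dot u^\circ)|\to0$.
- (c) $y_a(T\tau)/\sqrt T$ converges in $L^1(0,1)$ to
$$\zeta_a(\tau)=\Lambda\kappa_a\operatorname{sgn}(\sin2\pi\tau)\,e_1+\kappa_a'\cos(2\pi\tau)\,e_2 .$$

By (a), (b) and the Riemann–Lebesgue lemma for periodic functions, every continuous function $\Theta$ on $\Omega$ satisfies

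$$\int_0^1\Theta(\dot y,\dot u)(T\tau)\,q_T(\tau)\,d\tau\ \longrightarrow\ \Big(\frac1{T_0}\int_0^{T_0}\Theta(\dot y^\circ,\dot u^\circ)\,dt\Big)\int_0^1q\,d\tau \tag{7}$$

whenever $q_T\to q$ in $L^1(0,1)$.

*Step 4: Zero work for every pair.* Use the blocks from Lemma 9 to define $K_{ab}=-\mathsf H_{ab}(\dot y,\dot u)$ and $J_{ab}=K_{ab}\dot z_{ab}$ for $a\ne b$. Then $J_{ba}=-J_{ab}$ and $\sum_bJ_{ab}=\dot u_a$. We want $J_{ab}$ to be the derivative of a periodic force that does no net work. The obstruction is

$$\mathcal D_T(J)=\Big(T^{-1}\oint J_{ab},\ \ T^{-3/2}\oint J_{ab}\cdot z_{ab}\Big)_{a<b}.$$

Call an antisymmetric array of vectors with zero row sums a *circulation*. Let $\mathcal Y$ be the space of pairs consisting of a circulation and a real array, indexed by $a<b$, with sum zero. We have $\oint\dot u_a=0$ and $\sum_{a<b}\oint J_{ab}\cdot z_{ab}=\oint\dot u\cdot y=0$. Thus $\mathcal D_T(J)\in\mathcal Y$.

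Moreover, $J$ is an odd function of $(\dot y,\dot u)$, and the oscillation changes sign after half a period. Hence (7) gives $\mathcal D_T(J)\to0$.

Let $\varpi(t)=\prod_{a<b}|\dot z_{ab}(t)|^2$. We use corrections $\varpi(t)Z(t/T)$, where $Z$ is a smooth, $1$-periodic, circulation-valued function. Their images under $\mathcal D_T$ lie in $\mathcal Y$, because $\sum_{a<b}Z_{ab}\cdot z_{ab}=0$. By (7), these images converge to

$$\mathcal D_\infty(Z)=\bar\varpi\Big(\int_0^1Z_{ab},\ \int_0^1Z_{ab}\cdot(\zeta_a-\zeta_b)\Big)_{a<b}.$$

Here $\bar\varpi$ is the mean of $\prod_{a<b}|\dot y_a^\circ-\dot y_b^\circ|^2$. It is positive, since every factor is a nonzero trigonometric polynomial.

We show that $\mathcal D_\infty$ maps onto $\mathcal Y$. The $\zeta_a$ have mean zero, so constant $Z$ give all elements with second component zero. For distinct $a,b,b'$, the functions $\zeta_a-\zeta_b$ and $\zeta_b-\zeta_{b'}$ are linearly independent, because no three of the points $(\kappa_a,\kappa_a')$ on the unit circle are collinear. Take $Z_{ab}=Z_{bb'}=Z_{b'a}$ of mean zero, with $Z$ zero outside this triangle. This gives first component zero and any three values with sum zero on the triangle. Such arrays span all real arrays with sum zero.

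Restrict $Z$ to a finite-dimensional space on which $\mathcal D_\infty$ is bijective. On this space, $Z\mapsto\mathcal D_T(\varpi Z(\cdot/T))$ has a uniformly bounded inverse for large $T$. Hence there are $Z_T\to0$ such that $\tilde J=J+\varpi Z_T(\cdot/T)$ satisfies $\mathcal D_T(\tilde J)=0$. Put

$$\tilde K_{ab}=K_{ab}+\Xi(\tilde J_{ab}-J_{ab},\dot z_{ab}).$$

Then $\tilde K_{ab}\dot z_{ab}=\tilde J_{ab}$. Since $\varpi/|\dot z_{ab}|$ is uniformly bounded, $\tilde K_{ab}-K_{ab}\to0$ uniformly.

*Step 5: The potentials.* Define

$$G_{ab}(t)=\frac{u_a(0)-u_b(0)}n+\int_0^t\tilde J_{ab}.$$

These forces are periodic, with $\sum_bG_{ab}=u_a$ and $\oint G_{ab}\cdot\dot z_{ab}=0$. Apply Lemma 10, item 2) to $(z_{ab},G_{ab},\tilde K_{ab})$ to obtain $\Phi_{ab}$. Then $\nabla F(y)=u$ and $\nabla^2F(y)=\mathsf H(\dot y,\dot u)+o(1)$ uniformly in $t$. By (a), the spectrum of $\mathsf H(\dot y,\dot u)$ lies in a fixed compact subset of $(-\ell,L)$. Property 1) follows for large $T$. ∎

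***Proof of Lemma 6.*** Choose $\epsilon>0$ so that the spectrum of $\nabla^2F(y(t))$ lies in $[-\ell+5\epsilon,L-5\epsilon]$ for all $t$. Write $z_{ab}=y_a-y_b$. The *work* of a pair term $\Phi(z_{ab})$ on $a$ is $\oint\nabla\Phi(z_{ab})\cdot\dot y_a$. Its work on $b$ is the negative of this, since $\oint\nabla\Phi(z_{ab})\cdot\dot z_{ab}=0$. Every approximation below preserves work exactly, so that the field $\psi$ can absorb the remaining errors.

*Step 1: Ridge functions.* Approximate $\Phi_{ab}$ in $C^3$, on a ball containing $z_{ab}$, by a polynomial $Q_{ab}$. The term $|z|^2/2$ has work $-\oint y_b\cdot\dot y_a\ne0$. By adding a small multiple of it, we make the works of $Q_{ab}$ and $\Phi_{ab}$ equal.

Put $F_Q=\sum_{a<b}Q_{ab}(y_a-y_b)$ and $G_a=\nabla_a(F-F_Q)(y(\cdot))$. For a sufficiently close approximation,

$$\|\nabla^2(F-F_Q)(y(t))\|<\epsilon,\qquad C_{y_a}\|G_a\|_{C^2}<\epsilon/2, \tag{8}$$

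where $C_{y_a}$ is the constant of Lemma 10.

For $a\ne b$, the quadratic form $e\mapsto\oint(e\cdot y_b)(e\cdot\dot y_a)$ has nonzero trace. The unit vectors at which none of these forms vanishes therefore make up a nonempty open set. The powers $(e\cdot z)^r$, with $e$ in this set, span the homogeneous polynomials of degree $r$. Indeed, a linear functional that annihilates them defines a polynomial in $e$ that vanishes on an open cone. Hence there is a finite set $\mathcal E$ of such unit vectors with

$$Q_{ab}(z)=\sum_{e\in\mathcal E}\gamma_{ab,e}(e\cdot z).$$

Cut off each $\gamma_{ab,e}$ smoothly outside a neighborhood of the values reached along the motion. Put $\gamma_{ba,e}(x)=\gamma_{ab,e}(-x)$.

*Step 2: The hierarchy.* Let $\nu=2^{|\mathcal E|}$. Index $N=n\nu^m$ vehicles by $i=(x_1,\dots,x_m,a)$ with $x_s\in\{0,1\}^{\mathcal E}$, and put $a(i)=a$. Join $i=(x,a)$ and $i'=(x',b)$ by a *link of level $s$ and direction $e$* if:

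- $a\ne b$;
- $x_r=x_r'$ for all $r<s$;
- $x_s$ and $x_s'$ differ exactly in the bit $e$.

Each pair has at most one link. Give this link the weight $c_{ii'}=1/(m\nu^{m-s})$, and define

$$F_m(\tilde y)=\sum_{\text{links}}c_{ii'}\,\gamma_{ab,e}\big(e\cdot(\tilde y_i-\tilde y_{i'})\big).$$

For fixed $i$, $b\ne a$ and $e$, the weights sum to one. Along $\tilde y_i=y_{a(i)}(t)$ we thus have $\nabla_iF_m=\nabla_{a(i)}F_Q$.

Write $\nabla^2F_Q(y(t))=H_0-\sum_eH_e$. Here $H_0$ is the block diagonal part, and $H_e$ has zero diagonal blocks and off-diagonal blocks $\gamma_{ab,e}''(e\cdot z_{ab})ee^T$. Let $U_e$ be the $\nu\times\nu$ permutation matrix that flips the bit $e$, and let $\bar U=\mathbf 1\mathbf 1^T/\nu$. Along the motion,

$$\nabla^2F_m=I\otimes H_0-\sum_e\mathsf A_e\otimes H_e,\qquad \mathsf A_e=\frac1m\sum_{s=1}^mI^{\otimes(s-1)}\otimes U_e\otimes\bar U^{\otimes(m-s)} .$$

Define $\bar{\mathsf A}$ by the same sum with $\bar U$ in place of $U_e$. We have $U_e-\bar U=(I-\bar U)U_e(I-\bar U)$. The $s$-th summand of $m(\mathsf A_e-\bar{\mathsf A})$ is therefore a symmetric contraction supported on the range of

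$$I^{\otimes(s-1)}\otimes(I-\bar U)\otimes\bar U^{\otimes(m-s)} .$$

These $m$ projections are mutually orthogonal. Consequently

$$\|\mathsf A_e-\bar{\mathsf A}\|\le1/m. \tag{9}$$

The matrix $\bar{\mathsf A}$ is an average of orthogonal projections, so its eigenvalues $\mu$ lie in $[0,1]$. Thus $I\otimes H_0-\bar{\mathsf A}\otimes\sum_eH_e$ is orthogonally equivalent to a direct sum of matrices

$$(1-\mu)H_0+\mu\nabla^2F_Q .$$

Each of these obeys the same spectral bounds as $\nabla^2F_Q$, because $H_0$ consists of principal submatrices of $\nabla^2F_Q$. Fix $m$ with $\sup_t\sum_e\|H_e\|/m<\epsilon$. By (8) and (9), the spectrum of $\nabla^2F_m$ along the motion lies in $[-\ell+3\epsilon,L-3\epsilon]$. From now on $N$ is fixed.

*Step 3: One function of the distance.* For small $\delta>0$, start from the points

$$\sum_{s=1}^m\delta^s\sum_{e\in\mathcal E}(x_s)_e\,e .$$

Perturb them by at most $\delta^{m+1}$ so that the distances of all $N(N-1)/2$ pairs are positive and distinct. Dilate and translate them to points $p_i$ with $\sum_ip_i=0$. Choose the dilation so that the distances $d_{ii'}=|p_i-p_{i'}|$, and the gaps between them, all exceed $1/\delta$.

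For a link of direction $e$, we have $(p_i-p_{i'})/d_{ii'}\to\pm e$ as $\delta\to0$. Hence

$$|p_i-p_{i'}+z|-d_{ii'}\to\pm e\cdot z,$$

with all derivatives, locally uniformly in $z$. Let $\eta$ be smooth, compactly supported and equal to $x^2/2$ on a large interval. Using the same sign, define for each link

$$\varphi_{ii'}(r)=c_{ii'}\gamma_{ab,e}\big(\pm(r-d_{ii'})\big)+\epsilon_{ii'}\,\eta(r-d_{ii'}).$$

Along $Y$, the work of $\eta(r-d_{ii'})$ on $i$ tends to $-\oint(e\cdot y_b)(e\cdot\dot y_a)\ne0$. We can therefore choose $\epsilon_{ii'}\to0$ so that $\varphi_{ii'}$ does exactly the same work as the corresponding term of $F_m$.

Put $\varphi_0=\sum_{\text{links}}\varphi_{ii'}$ and $f_1(Y)=\sum_{i<i'}\varphi_0(|Y_i-Y_{i'}|)$. Both the support of $\varphi_{ii'}$ and the range of $|Y_i(t)-Y_{i'}(t)|$ lie within a fixed distance of $d_{ii'}$. For small $\delta$, there are no collisions, linked pairs feel only their own term, and unlinked pairs feel nothing. Hence $f_1(p+\cdot)\to F_m$ with all derivatives near the motion. For small $\delta$, the spectrum of $\nabla^2f_1(Y(t))$ lies in $[-\ell+2\epsilon,L-2\epsilon]$.

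*Step 4: The field.* Let $\tilde G_i=\nabla_{a(i)}F(y)-\nabla_if_1(Y)$. All works were preserved, so $\oint\tilde G_i\cdot\dot y_{a(i)}=0$. Also $\tilde G_i\to G_{a(i)}$ in $C^2$ as $\delta\to0$. By (8) and Lemma 10, item 1), for small $\delta$ there are $\psi_i$ with

$$\nabla\psi_i(y_{a(i)})=\tilde G_i,\qquad \sup\|\nabla^2\psi_i\|\le\epsilon/2 .$$

Their supports are bounded uniformly in $\delta$. For small $\delta$, the functions $\psi_i(\cdot-p_i)$ thus have disjoint supports, and each vehicle meets only its own. Define

$$\psi(x)=\frac\epsilon2|x|^2+\sum_i\psi_i(x-p_i),\qquad \varphi(r)=\varphi_0(r)-\frac{\epsilon}{2N}r^2\quad(0\le r\le r_*),$$

where $r_*$ exceeds all distances that occur along $Y$. Then $\frac\epsilon2I\preceq\nabla^2\psi\preceq\frac{3\epsilon}2I$.

The derivative $\varphi_0'$ is bounded uniformly in $\delta$ and vanishes for $r<1/(2\delta)$. For small $\delta$ it follows that $\varphi'<0$ on $(0,r_*]$. Extend $\varphi$ smoothly beyond $r_*$ to the shape required in Definition 2. The resulting $f$ is smooth, because $\varphi$ is a multiple of $r^2$ near zero.

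Near the motion, the quadratic terms of $\varphi$ and $\psi$ add up to $\frac\epsilon{2N}|\sum_iY_i|^2$. The gradient of this term vanishes on the motion, since $\sum_iY_i(t)=0$. Its Hessian lies between $0$ and $\epsilon I$. Hence $\nabla_if(Y)=\nabla_{a(i)}F(y)$, and the spectrum of $\nabla^2f(Y(t))$ lies in $[-\ell+\epsilon/2,L-\epsilon/2]$. ∎
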